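# Polynomial-Time Recovery of Generic Low-Tubal-Rank Tensors and Their Unknown Orthogonal Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Transform-based tensor recovery assumes that a tensor has low-rank slices after a column-orthogonal transform of its third mode. Recent methods learn this transform by nonconvex iterations that are not known to find it. We show that it can be computed exactly by linear algebra. Consider an $n\times n\times n_3$ tensor with $r$ transformed slices of rank at most $R$, where $\sqrt r\,(R+3)+2R\le n$. For generic slices and every column-orthogonal transform, a randomized algorithm returns the transform in polynomial time in exact arithmetic, and no such transform gives a smaller tubal rank. The earlier guarantees we know for generic slices of rank $R$ need $(r-1)R<n$ or time $n^{O(R)}$. For $r=n_3=n$, the tractable tubal rank thus rises from a constant to $\sqrt n-5$. After a Gaussian perturbation of the slice factors, the algorithm is polynomially stable against additive noise. For generic slices and an unknown transform, we also obtain exact polynomial-time recovery when $s$ adversarially chosen tubes per row and column are missing, if $s(rR^2+nR)\le cn^2$, or arbitrarily corrupted, if $sR\sqrt r\le cn$. Here $c>0$ is an absolute constant, and no incoherence is assumed.

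## 1 Introduction

Hyperspectral images and videos are third-order arrays, and many methods for restoring them rest on the tensor singular value decomposition (t-SVD) [Kilmer *et al.*, 2013]. These methods transform the tubes of the array and treat each resulting slice as a low-rank matrix. When the transform is given, convex programs provably solve *tensor completion* (TC) and *tensor robust principal component analysis* (TRPCA) for incoherent data [Zhang and Aeron, 2017; Song *et al.*, 2020].

The ranks of the slices depend on the transform, so several authors learn it from the data [Kong *et al.*, 2021; Newman and Keegan, 2024]. The adaptive tensor nuclear norm (ATNN) of Peng *et al.* [2025] uses the model

$$\mathcal T=\mathcal B\times_3 D,\qquad D\in\mathbb R^{n_3\times r},\qquad D^TD=\mathrm{Id},\tag{1}$$

where $D$ is a *column-orthogonal matrix* (COM) and the $r$ slices of $\mathcal B$ have rank at most $R$. Its aim is a method that is adaptive, fast and guaranteed. Its recovery theorems assume incoherence relative to $D$, and they leave open whether $D$ can be found efficiently.

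Without orthogonality, (1) is a block term decomposition in rank-$(R,R,1)$ terms. For $n\times n$ slices, this decomposition is generically unique when $r\le(n-R)^2$ [Domanov and De Lathauwer, 2020]. Computing it is much less well understood, and the available approaches have three limitations:

1) Alternating and manifold methods, including the low-rank basis method of Nakatsukasa *et al.* [2017], are not guaranteed to reach the right transform.

2) Eigenvalue methods need the ranks to add up to about $n$ or less [De Lathauwer, 2008; Domanov and De Lathauwer, 2020]. This excludes the case where the transform matters most, namely when mixing the slices makes them full rank.

3) Methods based on minors pass this limit, but their running time is $n^{O(R)}$ [Johnston *et al.*, 2023].

| Method | Range for generic slices | Time | Needs orthogonality? |
|---|---|---|---|
| De Lathauwer [2008] | $rR\le n$ | polynomial | no |
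| Domanov and De Lathauwer [2020] | $(r-1)R<n$ | polynomial | no |
| Johnston *et al.* [2023] | $r\le c_Rn^2$, $R$ fixed | $n^{O(R)}$ | no |
| This paper | $\sqrt r(R+3)+2R\le n$ | polynomial | yes |

Table 1: Guarantees for computing the transform from $r\ge3$ slices of size $n\times n$ and rank $R$.

We show that the COM constraint can be used to compute the transform. Because of it, a certain $n^2\times n^2$ matrix built from the data is the same before and after the transform. Its rank is at most $rR^2$, and its kernel yields linear equations that determine $D$. Our contributions are as follows.

**Exact Computation of the Transform.** For generic slices in the range of Table 1, we compute $D$ with four matrix factorizations. The result minimizes both the largest slice rank and the sum of the slice ranks (Theorems 1 and 2).

**Polynomial Stability.** In the same range, start from arbitrary slice factors and add a small Gaussian perturbation. With high probability, the algorithm then amplifies noise by only a polynomial factor (Theorem 3).

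**Exact Recovery with an Unknown Transform.** For generic slices, we solve TC and TRPCA in polynomial time when whole tubes are damaged adversarially. Each row and column may contain on the order of $\min\{n/R,\ n^2/(rR^2)\}$ missing tubes, or on the order of $n/(R\sqrt r)$ corrupted tubes (Theorems 4 and 5).

Several ingredients come from earlier work. Contracting a tensor with itself along an orthonormal mode was used for rank-one terms by Sørensen *et al.* [2012]. Our matrix is the partial transpose [Peres, 1996] of the resulting Gram matrix. Solving a linear system and then diagonalizing follows the pattern of De Lathauwer [2006]. Leave-one-out arguments in smoothed tensor analysis are due to Bhaskara *et al.* [2014]. The new parts are the linear system, whose size is polynomial in $R$, the proof that it determines $D$, and the method for locating corruptions.

Section 2 fixes notation. Section 3 describes the algorithms, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the supplementary material after the references.

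## 2 Notations and Preliminaries

A tensor $\mathcal T\in\mathbb R^{n_1\times n_2\times n_3}$ has frontal slices $T_c$ and tubes $t_{ij}\in\mathbb R^{n_3}$. Put $N=n_1n_2$. The unfolding $T_{(3)}\in\mathbb R^{n_3\times N}$ has the tubes as its columns. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator (or Euclidean) norm, the Frobenius norm and the largest absolute entry. The letter $C$ denotes absolute constants.

A *COM decomposition* of $\mathcal T$ is any representation (1), that is, $T_c=\sum_kD_{ck}B_k$. Its *tubal rank* is $\max_k\operatorname{rank}B_k$, and its *total rank* is $\sum_k\operatorname{rank}B_k$. Throughout, the true tensor satisfies (1) with $r\ge2$ and

$$B_k=U_kV_k^T,\quad U_k\in\mathbb R^{n_1\times R_k},\quad V_k\in\mathbb R^{n_2\times R_k},\quad 1\le R_k\le R,\quad w:=\sum_{k=1}^rR_k^2.\tag{2}$$

The columns of $D$, $U_k$ and $V_k$ are $d_k$, $u_{kp}$ and $v_{kp}$.

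**Definition 1** (generic factors). *A statement holds for generic factors if it holds for all $(U_k,V_k)_{k\le r}$ outside a set of Lebesgue measure zero. This set may not depend on $D$ or on the damage to the data.*

**Definition 2** (window, admissible size). *A window is the subtensor of tubes indexed by $I\times J$, for arbitrary sets $I$ of rows and $J$ of columns. A size $(m_1,m_2)$ is admissible if*

$$m_1,m_2>2R\qquad\text{and}\qquad(m_1-2R)(m_2-2R)\ge(\sqrt w+3\sqrt r)^2.\tag{3}$$

The right side of (3) is at most $r(R+3)^2$. Every window satisfies (1) with the same $D$, and its factors are row submatrices of $U_k$ and $V_k$.

We work in exact real arithmetic, with singular value and symmetric eigenvalue decompositions as primitives at their usual cubic cost. Recovering $D$ always means recovering its columns up to order and signs.

## 3 Tensor Recovery via a Transform-Invariant Operator

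### 3.1 Modeling Motivation

Two familiar choices of transform can miss $D$ even on clean data. The principal components of $T_{(3)}$ produce mutually orthogonal slices, and generic $B_k$ are not orthogonal.

Minimizing $\sum_k\|B_k\|_*$ over the transform can also fail. If $B_1$ and $B_2$ are both close to $B_0\ne0$, a rotation by $45^\circ$ lowers their contribution from about $2\|B_0\|_*$ to about $\sqrt2\|B_0\|_*$. So $D$ is not the minimizer on an open set of factors.

We therefore look for an object that reflects the ranks of the $B_k$ and can be formed without knowing $D$.

### 3.2 The Invariant Operator

For a tensor $\mathcal A$ with slices $A_a$ and a square matrix $S$, define linear operators on $\mathbb R^{n_1\times n_2}$ by

$$\Theta_{\mathcal A,S}(X)=\sum_{a,b}S_{ab}\,A_aX^TA_b,\qquad\Psi_{\mathcal A}=\Theta_{\mathcal A,\mathrm{Id}}.\tag{4}$$

The matrix entry of $\Theta_{\mathcal A,S}$ at output position $(i,j')$ and input position $(i',j)$ is

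$$\Theta_{\mathcal A,S}[i,j,i',j']=\sum_{a,b}S_{ab}\,A_a(i,j)\,A_b(i',j').\tag{5}$$

Thus $\Theta_{\mathcal A,S}$ is a rearrangement of $A_{(3)}^TSA_{(3)}$, and $\Psi_{\mathcal A}$ is self-adjoint. Since $D^TD=\mathrm{Id}$,

$$\Psi_{\mathcal T}(X)=\Psi_{\mathcal B}(X)=\sum_kU_k\,(U_k^TXV_k)^T\,V_k^T.\tag{6}$$

The $k$-th term of (6) lies in a space of dimension at most $R_k^2$. When these spaces are independent, every $X\in\ker\Psi_{\mathcal T}$ satisfies $B_kX^TB_k=0$ for each $k$ separately. The cross terms $B_kX^TB_l$ need not vanish. This distinguishes the matrices $S$ that are diagonal in the true transform.

### 3.3 Computing the Transform

**Algorithm 1.** The input is a tensor $\mathcal Y$ and the integers $r$ and $w$.

1. Let $Q\in\mathbb R^{n_3\times r}$ hold the top $r$ left singular vectors of $Y_{(3)}$. Put $\mathcal A=\mathcal Y\times_3Q^T$.
2. Let $\hat P$ be the orthogonal projector onto the $N-w$ eigenvectors of $\Psi_{\mathcal A}$ whose eigenvalues are smallest in absolute value.
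3. Form the linear map $\hat\Lambda(S)=\Theta_{\mathcal A,S}\hat P$ on symmetric $r\times r$ matrices. Let $\hat\Pi$ be the orthogonal projector onto its bottom $r$ right singular vectors.
4. Draw a standard Gaussian element $G$ of the space of symmetric matrices with the Frobenius inner product. Let $O$ be an orthogonal eigenvector matrix of $\hat\Pi(G)$. Return $\hat D=QO$.

For noiseless input we take $r=\operatorname{rank}Y_{(3)}$ and $w=\operatorname{rank}\Psi_{\mathcal Y}$, so no parameters are needed.

### 3.4 Recovery from Missing or Corrupted Tubes

Let $n_1=n_2=n$. The observation $\mathcal Y$ agrees with $\mathcal T$ outside a set $\Gamma\subset[n]^2$ of tubes. We call $\Gamma$ *$s$-sparse* if it has at most $s$ positions in each row and each column, where $s\ge1$ is an integer. In TC, the tubes in $\Gamma$ are missing, and we fill them with zeros. In TRPCA, the set $\Gamma$ is unknown and its tubes are arbitrary.

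In both tasks we find an undamaged window of admissible size and run Algorithm 1 on it. We then repair each slice of $\mathcal Y\times_3\hat D^T$ by the interpolation procedure of Lemma 4.

For TC, the window consists of the first $\lfloor n/(2s)\rfloor$ columns and all rows that are complete on them. For TRPCA, it is found as follows.

**Algorithm 2.** Put $m=16R\lceil\sqrt r\rceil$.

1. Choose independent uniformly random $m$-subsets $I,J\subset[n]$. Let $\mathcal L\subset\mathbb R^{I\times J}$ be the range of the operator $\Psi$ of this window of $\mathcal Y$.
2. Repeat $64m^2$ times. Choose independent uniformly random $(m/4)$-subsets $I_0\subset I$ and $J_0\subset J$. Compute a basis of the matrices in $\mathcal L$ that vanish on $(I\setminus I_0)\times(J\setminus J_0)$. Mark every position where a basis matrix is nonzero.
3. Greedily choose a maximal set of marked positions in distinct rows and distinct columns. Delete these rows and columns from $I$ and $J$, and return the remaining window.

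### 3.5 Efficiency Analysis

On $N$ tubes, Algorithm 1 costs $O(N^2n_3+r^3N^3)$ operations. For generic noiseless data with square slices, Theorem 2 lets us run it on a window of side $2R+\lceil\sqrt w+3\sqrt r\rceil$. Then $N=O(rR^2)$, so the cost of learning the transform does not depend on $n$. Algorithm 2 and the repair step solve polynomially many linear systems of polynomial size.

## 4 Theoretical Guarantees

### 4.1 Regularity Condition

Define the linear map

$$K(Z_1,\dots,Z_r)=\sum_kU_kZ_kV_k^T,\qquad Z_k\in\mathbb R^{R_k\times R_k}.$$

Let $\mathcal W$ be its range, let $P$ be the orthogonal projector onto $\mathcal W^\perp$, and put $\Lambda(S)=\Theta_{\mathcal B,S}P$.

**Definition 3** (regular factors). *The factors are regular if both of the following numbers are positive:*

$$\alpha=\min_{\|Z\|_F=1}\|K(Z)\|_F,\qquad\beta=\min_{\|S\|_F=1,\ \operatorname{diag}S=0}\|\Lambda(S)\|_F.$$

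Regularity does not involve $D$. It allows coherent factors, nearly parallel slices and large condition numbers.

### 4.2 Main Results

The first theorem is a criterion for an individual tensor.

**Theorem 1** (Certificate Theorem). *Every COM decomposition of any tensor $\mathcal T$, with slices $B'_j$, satisfies*

$$\operatorname{rank}\Psi_{\mathcal T}\le\sum_j(\operatorname{rank}B_j')^2.\tag{7}$$

*If $\mathcal T$ satisfies (1) and (2) with regular factors, then:*

*a) The decomposition (1) attains equality in (7). It is the only one that does, up to order, signs and zero slices.*

*b) The number of positive eigenvalues of $\Psi_{\mathcal T}$ minus the number of negative ones equals $\sum_kR_k$.*

*c) On input $\mathcal T$, Algorithm 1 recovers $D$ with probability one.*

The main theorem says that this criterion holds throughout the admissible range.

**Theorem 2** (Transform Theorem). *Let $(n_1,n_2)$ be admissible. For generic factors and every COM $D$:*

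*a) Every window of admissible size, including $\mathcal T$ itself, has regular factors. Algorithm 1 therefore recovers $D$ from any such window in polynomial time with probability one.*

*b) The decomposition (1) has the least tubal rank and the least total rank among all COM decompositions of $\mathcal T$, with any number of columns.*

For equal ranks, part b) is essentially a consequence of the known uniqueness theory [Domanov and De Lathauwer, 2020]. The new content is part a).

For square slices, condition (3) allows $rR^2=(1-o(1))n^2$ as $r,R\to\infty$. This is the limit of the method. Indeed, if $R$ divides $n$ and $rR^2=n^2$, slices that tile the $n\times n$ grid with identity blocks make $K$ bijective. The operator $\Psi_{\mathcal T}$ is then generically invertible and has no kernel to use.

**Theorem 3** (Stability Theorem). *Let $(n_1,n_2)$ be admissible, $\sigma>0$ and $0<\delta<1$. Obtain the factors from arbitrary fixed matrices by adding independent $\mathcal N(0,\sigma^2)$ variables to all entries. With probability at least $1-\delta$ over this perturbation, the following holds for every COM $D$ and every $\mathcal Y$. Given $\mathcal Y$, $r$ and $w$, Algorithm 1 returns, with probability at least $1-\delta$ and up to order and signs, columns satisfying*

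$$\max_k\|\hat d_k-d_k\|\le C\,(N/\delta)^{28}\,\sigma^{-10}\,\|\mathcal T\|_F^4\,\|\mathcal Y-\mathcal T\|_F.\tag{8}$$

We have not optimized the exponents. The last two theorems concern $n_1=n_2=n$ and the procedures of Section 3.4.

**Theorem 4** (TC Theorem). *Suppose that*

$$s\,(rR^2+nR)\le n^2/512.\tag{9}$$

*For generic factors, every COM $D$ and every $s$-sparse set of missing tubes, both $\mathcal T$ and $D$ are recovered exactly in polynomial time with probability one.*

**Theorem 5** (TRPCA Theorem). *Suppose that $r$, $R$ and $s$ are given and that*

$$sR\sqrt r\le10^{-6}\,n.\tag{10}$$

*For generic factors and every COM $D$, let $\mathcal Y$ differ from $\mathcal T$ on an $s$-sparse set of tubes. The positions and values of the corruptions are arbitrary and may depend on $\mathcal T$. Then $\mathcal T$ and $D$ are recovered exactly, with probability at least $1-\delta$, in time $\operatorname{poly}(n,n_3)\log(2/\delta)$.*

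For example, take $r=n_3=n$ and ranks of order $n^{1/4}$. All three unfoldings of $\mathcal T$ then generically have full row rank. Theorem 4 still fills in order $n^{1/2}$ tubes per row and column, and Theorem 5 corrects order $n^{1/4}$.

## 5 Conclusion

For generic slices satisfying (3), the best column-orthogonal transform can be computed and certified by linear algebra. For many slices, this extends the polynomial-time range of tubal ranks from about $n/r$ to about $n/\sqrt r$. It also gives exact completion and robust recovery under (9) and (10).

These recovery theorems concern adversarial damage to whole tubes. They do not cover a constant fraction of randomly missing or corrupted entries, and the stability bound is proved only for fully observed data. We also do not know whether polynomial time is possible for generic slices in the rest of the uniqueness range, where $rR^2$ is much larger than $n^2$.

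# Supplementary Material

## A Proof of Theorem 1

For a COM decomposition with slices $B'_j$, let $\mathcal W'_j$ be the space of matrices whose column and row spaces lie in those of $B'_j$. It has dimension $(\operatorname{rank}B'_j)^2$. By (6), the range of $\Psi_{\mathcal T}$ lies in $\sum_j\mathcal W'_j$. This proves (7).

Now assume regularity. Since $K$ is injective, each $U_k$ and $V_k$ has full column rank, so $\operatorname{rank}B_k=R_k$. Taking $Z_k=x_k\mathrm{Id}$ gives

$$\Big\|\sum_kx_kB_k\Big\|_F\ge\alpha\|x\|.\tag{11}$$

Hence the $B_k$ are independent, the tubes of $\mathcal T$ span the range of $D$, and the $r$ nonzero singular values of $T_{(3)}$ are at least $\alpha$.

The adjoint of $K$ is $K^*X=(U_k^TXV_k)_k$. Let $\Xi$ be the orthogonal involution that transposes every $Z_k$. Then (6) reads

$$\Psi_{\mathcal T}=K\,\Xi\,K^*.\tag{12}$$

So $\Psi_{\mathcal T}$ has rank $w$, range $\mathcal W$ and kernel $\mathcal W^\perp$. Its nonzero singular values are at least $\alpha^2$.

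For $X\in\mathcal W^\perp$ we have $U_k^TXV_k=0$, and therefore $B_kX^TB_k=0$. Thus $\Lambda$ vanishes on diagonal matrices. Since $\beta>0$,

$$\Lambda(S)=0\iff S\text{ is diagonal}.\tag{13}$$

*Part a).* The decomposition (1) attains equality because $\operatorname{rank}\Psi_{\mathcal T}=w$. Suppose that $(\mathcal B',D')$ does too. Then $\mathcal W$ is the direct sum of the $\mathcal W'_j$, so $B'_jX^TB'_j=0$ for all $X\in\mathcal W^\perp$.

We have $B'_j=\sum_kx_kB_k$ with $x=D^Td'_j$, so this says $\Lambda(xx^T)=0$. By (13), $x$ has at most one nonzero entry. Each nonzero $B'_j$ is therefore a multiple of some $B_k$.

Each $k$ occurs at most once, because the sum of the $\mathcal W'_j$ is direct. It occurs at least once, because the $B'_j$ and the $B_k$ both span the slice space of $\mathcal T$. Comparing coefficients of the independent matrices $B_k$ shows that the corresponding unit vectors satisfy $d'_j=\pm d_k$.

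*Part b).* By (12) and Sylvester's law of inertia, $\Psi_{\mathcal T}$ has as many positive and negative eigenvalues as $\Xi$. These numbers are $\sum_kR_k(R_k+1)/2$ and $\sum_kR_k(R_k-1)/2$.

*Part c).* Step 1 gives $Q=DH$ with $H$ orthogonal, and $A_a=\sum_kH_{ka}B_k$. Hence $\hat P=P$ and $\hat\Lambda(S)=\Lambda(HSH^T)$. By (13), $\hat\Pi(G)=H^T\operatorname{diag}(g)H$ for a standard Gaussian vector $g$. Its entries are almost surely distinct. So $O=H^T$ and $QO=D$, up to the order and signs of the columns. ∎

## B Proof of Theorem 2

**Lemma 1.** *Let $F$ be a fixed array of order $p$, viewed as a multilinear form. Let $x_1,\dots,x_p$ be independent Gaussian vectors with arbitrary means and covariance $\sigma^2\mathrm{Id}$. For $\eta>0$,*

$$|F(x_1,\dots,x_p)|\ge(\eta\sigma)^p\|F\|_{\max}$$

*except with probability at most $p\eta$.*

*Proof.* Start from a largest entry $F(e_{j_1},\dots,e_{j_p})$ in absolute value. Replace the basis vectors by $x_1,\dots,x_p$, one at a time. Given the earlier replacements, the new value is Gaussian with standard deviation at least $\sigma$ times the previous absolute value. A Gaussian variable is smaller in absolute value than $\eta$ times its standard deviation with probability at most $\eta$. ∎

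The next lemma is the core of the paper.

**Lemma 2.** *Let $(n_1,n_2)$ be admissible, and let the factors be perturbed as in Theorem 3. For $\eta>0$, except with probability at most $6N^2\eta$,*

$$\alpha\ge(\eta\sigma)^2/N\qquad\text{and}\qquad\beta\ge(\eta\sigma)^4/N^2.$$

*Proof.* By (3), $r\le w<N$. For each entry of $Z$, and each off-diagonal entry of $S$, we construct a linear functional that isolates it. Each functional is a unit solution of a homogeneous linear system, chosen by a fixed measurable rule from the coefficients of that system.

*The bound on $\alpha$.* Fix $k$ and $p,q\le R_k$. Choose a unit matrix $F\in\mathbb R^{n_1\times n_2}$ with

$$u_{kp'}^TF=0\ \ (p'\ne p),\qquad Fv_{kq'}=0\ \ (q'\ne q),\qquad U_l^TFV_l=0\ \ (l\ne k).$$

The solution space has dimension at least $(n_1-R+1)(n_2-R+1)-w>0$. The matrix $F$ is independent of $u_{kp}$ and $v_{kq}$. For all $Z$,

$$\langle F,K(Z)\rangle=Z_k(p,q)\;u_{kp}^TFv_{kq}.$$

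Since $\|F\|_{\max}\ge N^{-1/2}$, Lemma 1 bounds the last factor below by $(\eta\sigma)^2N^{-1/2}$ in absolute value. This holds for all $w$ triples $(k,p,q)$, except with probability $2w\eta$. A unit $Z$ has an entry of size at least $N^{-1/2}$, and the bound follows.

*The bound on $\beta$.* Put

$$\nu_1=n_1-2R,\quad\nu_2=n_2-2R,\quad\rho=\sqrt{w/r}\ge1,\quad\theta=\frac1{\rho+1},\quad h_1=\lceil\theta\nu_1\rceil,\quad h_2=\lceil\theta\nu_2\rceil.$$

Split the rows into $I_1\sqcup I_2$ with $|I_1|=h_1$, and the columns into $J_1\sqcup J_2$ with $|J_1|=h_2$.

Fix $k\ne l$, and write $u=u_{k1}$, $v=v_{k1}$, $x=u_{l1}$, $y=v_{l1}$. We seek a unit array $F[i,j,i',j']$, supported on $I_1\times J_2\times I_2\times J_1$, with three properties.

(i) Its contraction in the index $j$ with every column of $[V_k,V_l]$ other than $v$ is zero. Its contraction in the index $i'$ with every column of $[U_k,U_l]$ other than $x$ is zero.

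(ii) For $g\notin\{k,l\}$ and all $i,j',p,q$,

$$\sum_{i',j}F[i,j,i',j']\,U_g(i',p)\,V_g(j,q)=0.$$

(iii) For $g\notin\{k,l\}$, its contraction with $B_g$ in the indices $(i,j)$ is zero. So is its contraction with $B_g$ in the indices $(i',j')$.

We first show that $F$ exists. Condition (i) confines $F$ to a space $\mathbb R^{I_1}\otimes E_2\otimes E_1\otimes\mathbb R^{J_1}$. For $b=1,2$, the dimensions $a_b=\dim E_b$ satisfy

$$a_b\ge n_b-h_b-(2R-1)>(1-\theta)\nu_b.$$

On this space, (ii) imposes at most $wh_1h_2$ equations, and (iii) imposes at most $ra_1h_2+rh_1a_2$. The number of equations divided by the dimension $h_1h_2a_1a_2$ is at most

$$\frac w{a_1a_2}+\frac r{h_1a_2}+\frac r{a_1h_2}<\frac1{\nu_1\nu_2}\left(\frac w{(1-\theta)^2}+\frac{2r}{\theta(1-\theta)}\right)=\frac{r(\rho+1)^2(1+2/\rho)}{\nu_1\nu_2}\le\frac{r(\rho+3)^2}{\nu_1\nu_2}\le1.$$

The last inequality is (3). So a unit solution exists.

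Next we pair $F$ with $\Theta_{\mathcal B,S}$, using (5). Consider a term $B_g(i,j)B_{g'}(i',j')$. By (iii), it contributes nothing unless $g,g'\in\{k,l\}$. By (i), it contributes nothing if $g=l$ or $g'=k$. For $(g,g')=(k,l)$, condition (i) leaves only the summand $uv^T$ of $B_k$ and the summand $xy^T$ of $B_l$. Hence, for every $S$,

$$\langle F,\Theta_{\mathcal B,S}\rangle=S_{kl}\,F(u,v,x,y).\tag{14}$$

By (i), the equations in (ii) hold for $g=k$ and $g=l$ as well. So for each output position $(i,j')$, the matrix $(i',j)\mapsto F[i,j,i',j']$ lies in $\mathcal W^\perp$. It follows that $\langle F,\Theta_{\mathcal B,S}\rangle=\langle F,\Theta_{\mathcal B,S}P\rangle$. With (14), this gives

$$\|\Lambda(S)\|_F\ge|S_{kl}|\,|F(u,v,x,y)|.$$

Finally, the value $F(u,v,x,y)$ uses only the four subvectors $u|_{I_1}$, $v|_{J_2}$, $x|_{I_2}$ and $y|_{J_1}$. None of them occurs in (i)–(iii). Indeed, $v$ and $x$ are excluded there, while $u$ and $y$ enter only through $u|_{I_2}$ and $y|_{J_2}$. The four subvectors are thus independent of one another and of $F$.

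Since $\|F\|_{\max}\ge1/N$, Lemma 1 gives $|F(u,v,x,y)|\ge(\eta\sigma)^4/N$ for all pairs $(k,l)$, except with probability $4r^2\eta$. A unit $S$ with zero diagonal has an off-diagonal entry of size at least $1/r\ge1/N$. This proves the bound on $\beta$. The total failure probability is at most $2w\eta+4r^2\eta\le6N^2\eta$. ∎

The next proof uses the classical argument of Palatini on joins of varieties.

**Lemma 3.** *Let $(n_1,n_2)$ be admissible. For generic factors, $\operatorname{rank}\sum_lx_lB_l\ge R_k$ whenever $x_k\ne0$.*

*Proof.* Fix the slices other than $B_k$, and let $L$ be their span. Let $M_q$ be the set of matrices of rank at most $q$, and let $\mathcal Z$ be the real Zariski closure of $M_{R_k-1}+L$. By (3),

$$\dim\mathcal Z\le N-(n_1-R_k+1)(n_2-R_k+1)+r-1<N.$$

Suppose that $M_{R_k}\subset\mathcal Z$. Since $\mathcal Z+L=\mathcal Z$, we get $M_{R_k-1}+L+X\subset\mathcal Z$ for every rank-one $X$. Taking closures gives $\mathcal Z+X\subset\mathcal Z$. Every matrix is a sum of rank-one matrices, so $\mathcal Z$ is the whole space. This is a contradiction.

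Hence some polynomial vanishing on $\mathcal Z$ is not identically zero on the products $U_kV_k^T$. So $B_k\notin M_{R_k-1}+L$ for almost all $(U_k,V_k)$. Fubini's theorem completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 2 to standard Gaussian factors and let $\eta\to0$. The factors of a given window of admissible size are then regular almost surely, and hence almost everywhere. There are finitely many windows, so part a) follows from Theorem 1.

For part b), let $(\mathcal B',D')$ be another COM decomposition. Then $B'_j=\sum_k(D^TD')_{kj}B_k$. These matrices span a space of dimension $r$, so $D^TD'$ has a nonzero $r\times r$ minor. A nonzero term of that determinant gives distinct indices $j(1),\dots,j(r)$ with $(D^TD')_{k,j(k)}\ne0$. By Lemma 3, $\operatorname{rank}B'_{j(k)}\ge R_k$ for every $k$. ∎

## C Proof of Theorem 3

We use two standard perturbation bounds.

(P1) Let $M$ have rank $q$ and nonzero singular values at least $\gamma$. The projectors $P_1$ and $P_2$ onto the top $q$ right singular vectors of $M$ and $M+E$ satisfy $\|P_1-P_2\|\le2\|E\|/\gamma$. Indeed,

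$$\gamma\|P_1-P_2\|=\gamma\|P_1(\mathrm{Id}-P_2)\|\le\|M(\mathrm{Id}-P_2)\|\le2\|E\|.$$

The same holds for left singular vectors.

(P2) Let $M$ and $E$ be symmetric, and let the eigenvalues of $M$ be pairwise at least $\gamma$ apart. Then the corresponding unit eigenvectors of $M$ and $M+E$ differ, up to sign, by at most $2^{3/2}\|E\|/\gamma$ [Yu *et al.*, 2015].

Put $\tau=\|\mathcal T\|_F$ and $\varepsilon=\|\mathcal Y-\mathcal T\|_F$. We claim that for any regular factors, with probability at least $1-\delta$,

$$\max_k\|\hat d_k-d_k\|\le\frac{C\,r^3\,\tau^4\,\varepsilon}{\delta^{3/2}\,\alpha^3\beta}.\tag{15}$$

Dividing $\mathcal Y$ and all $U_k$ by $\tau$ divides $\varepsilon$ and $\alpha$ by $\tau$, and divides $\beta$ by $\tau^2$. So we may assume $\tau=1$. Then $\alpha,\beta\le1$ by (11) and (5). We may also assume $\varepsilon\le1$, since otherwise (15) is trivial.

*Step 1.* By (11) and (P1), $\|QQ^T-DD^T\|\le2\varepsilon/\alpha$. Hence $\|Q-DH\|\le C\varepsilon/\alpha$ for some orthogonal $H$. Replacing $Q$ by $QH^T$ does not change the distribution of the output, so we take $H=\mathrm{Id}$. Then $\|\mathcal A-\mathcal B\|_F\le C\varepsilon/\alpha$ and $\|\mathcal A\|_F\le2$. By (5),

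$$\|\Theta_{\mathcal A,S}-\Theta_{\mathcal B,S}\|_F\le C\|S\|\,\varepsilon/\alpha,\qquad\|\Theta_{\mathcal B,S}\|_F\le\|S\|.\tag{16}$$

*Step 2.* Take $S=\mathrm{Id}$ in (16). By (12) and (P1), $\|\hat P-P\|\le C\varepsilon/\alpha^3$.

*Step 3.* Combining this with (16) gives $\|\hat\Lambda(S)-\Lambda(S)\|_F\le C\varepsilon\alpha^{-3}\|S\|_F$. On symmetric matrices, the kernel of $\Lambda$ consists of the diagonal matrices, and its nonzero singular values are at least $\beta$. Let $\Pi$ be the projector onto the diagonal matrices. By (P1), $\|\hat\Pi-\Pi\|\le C\varepsilon/(\alpha^3\beta)$.

*Step 4.* By Markov's inequality, $\|G\|_F\le r\sqrt{2/\delta}$ except with probability $\delta/2$. The diagonal entries of $\Pi(G)$ are independent standard Gaussians. By a union bound, they are pairwise at least $\delta/r^2$ apart except with probability $\delta/2$. Applying (P2) to $\Pi(G)$ and $\hat\Pi(G)$, and adding the error in $Q$, proves (15).

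Now apply Lemma 2 with $\eta=\delta/(6N^2)$. With probability at least $1-\delta$,

$$\alpha^{-3}\beta^{-1}\le N^5(\eta\sigma)^{-10}\le CN^{25}\delta^{-10}\sigma^{-10}.$$

Since $r\le N$, inequality (8) follows from (15). ∎

## D Proof of Theorem 4

For generic factors, every $R_k$ rows of $U_k$ are independent, and so are every $R_k$ rows of $V_k$. The following lemma therefore repairs the slices once $D$ is known. It starts from the classical skeleton formula.

**Lemma 4.** *Let $B=UV^T$ with $U,V\in\mathbb R^{n\times q}$, where every $q$ rows of $U$ are independent, and likewise for $V$. Let $Y$ differ from $B$ on an $s$-sparse set, with $n\ge8sq$. Given $Y$, $s$, and $q$-sets $I_0,J_0$ with $Y_{I_0J_0}=B_{I_0J_0}$, one can compute $B$ in polynomial time.*

*Proof.* Form $\tilde B=Y_{:,J_0}\,Y_{I_0J_0}^{-1}\,Y_{I_0,:}$. Call a row *sound* if it has no error in the columns $J_0$. Call a column *sound* if it has no error in the rows $I_0$. At most $sq$ rows and at most $sq$ columns are unsound. For a sound row $i$,

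$$\tilde B_{ij}-B_{ij}=U_{i,:}\,U_{I_0,:}^{-1}\,(Y_{I_0,j}-B_{I_0,j}).$$

If column $j$ is sound, this vanishes. Then $\tilde B$ and $Y$ differ in at most $sq+s\le2sq$ entries of that column.

If column $j$ is unsound, the right side vanishes for at most $q-1$ rows. Then $\tilde B$ and $Y$ differ in at least $n-sq-(q-1)-s>2sq$ entries of that column. Counting disagreements thus identifies the set $J_*$ of sound columns, and $|J_*|\ge7sq$.

Each row of $B_{:,J_*}$ lies in the row space of the known matrix $Y_{I_0J_*}=B_{I_0J_*}$. A vector in this space is determined by any $q$ of its coordinates. Distinct vectors in it therefore differ in at least $7sq-q+1>2s$ places.

Choose $s+1$ disjoint $q$-subsets of $J_*$. For each row of $Y$, at least one of them is free of errors. Interpolate from each subset, and keep the unique candidate that differs from the observed row in at most $s$ places of $J_*$. This recovers $B_{:,J_*}$, which spans the column space of $B$. The same interpolation then recovers every column of $B$. ∎

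*Proof of Theorem 4.* Condition (9) gives $sR\le n/512$. The window has $b=\lfloor n/(2s)\rfloor\ge n/(4s)$ columns and $a\ge n-sb\ge n/2$ rows. Hence $a,b>2R$ and

$$(a-2R)(b-2R)\ge\frac n4\cdot\frac n{8s}\ge16rR^2\ge r(R+3)^2.$$

The window is undamaged and has admissible size, so Theorem 2 recovers $D$.

The $k$-th slice of $\mathcal Y\times_3D^T$ differs from $B_k$ only on $\Gamma$. Its restriction to the window reveals $R_k$ and contains an error-free $R_k\times R_k$ submatrix. Lemma 4 recovers each $B_k$, and hence $\mathcal T$. ∎

## E Proof of Theorem 5

Put $\kappa=sm/n$ and $\ell=\lceil\log_{64}m\rceil$. We have $32\le m\le32R\sqrt r$, so (10) gives $\kappa\le10^{-4}$. Also $m/2-2R\ge\sqrt r(R+3)$. By Theorem 2, every window of $\mathcal T$ with both sides at least $m/2$ has regular factors. We call such windows *large*.

**Three likely events.** Consider the following events in Algorithm 2.

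(a) The window $I\times J$ contains at most $m/16$ corrupted tubes. The expected number is at most $sn(m/n)^2=\kappa m$, so (a) fails with probability at most $16\kappa$.

(b) Each row and column of the window contains fewer than $\ell$ corrupted tubes. This fails with probability at most

$$2m\binom s\ell\Big(\frac mn\Big)^\ell\le2m\kappa^\ell\le2(64\kappa)^\ell\le128\kappa.$$

(c) For every $(i,j)\in I\times J$, some trial has

$$I_0\supset\{i'\in I:(i',j)\in\Gamma\}\qquad\text{and}\qquad J_0\supset\{j'\in J:(i,j')\in\Gamma\}.$$

Given (b), and since $\ell\le m/8$, one trial achieves this for a fixed pair with probability at least $8^{-2\ell}\ge1/(64m)$. So (c) fails with conditional probability at most $m^2e^{-m}$.

All three events hold with probability at least $0.98$, and we assume them from now on. Restrict $\mathcal T$, $\mathcal Y$, $K$ and $\mathcal W$ to the window $I\times J$. Call a row or column of the window *bad* if it contains a corrupted tube, and *good* otherwise. At most $m/16$ rows and $m/16$ columns are bad. Let $\mathcal C$ be the space of matrices supported on the union of the bad rows and bad columns.

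**The range of the corrupted operator.** Put $\Delta_{ij}=(\Psi_{\mathcal Y}-\Psi_{\mathcal T})(e_ie_j^T)$. By (4),

$$\Delta_{ij}(i',j')=\langle y_{i'j},y_{ij'}\rangle-\langle t_{i'j},t_{ij'}\rangle.\tag{17}$$

This is zero unless $(i',j)\in\Gamma$ or $(i,j')\in\Gamma$. Thus $\Delta_{ij}\in\mathcal C$, and $\Delta_{ij}=0$ when row $i$ and column $j$ are both good.

The good rows and columns form a large window, so $K$ remains injective when its values are restricted to it. Equivalently, $K^*$ is surjective on the matrices supported there. By (12), $\Psi_{\mathcal T}$ maps these matrices onto $\mathcal W$. On them it agrees with $\Psi_{\mathcal Y}$. Therefore

$$\mathcal W\subset\mathcal L\subset\mathcal W+\mathcal C,\qquad\Delta_{ij}\in\mathcal L\quad\text{for all }i,j.\tag{18}$$

By (c), (17) and (18), every position where some $\Delta_{ij}$ is nonzero gets marked.

**Few rows and columns are deleted.** Let $X\in\mathcal L$ vanish on $(I\setminus I_0)\times(J\setminus J_0)$. By (18), $X=W+X'$ with $W\in\mathcal W$ and $X'\in\mathcal C$. Then $W$ vanishes on the window formed by the good rows outside $I_0$ and the good columns outside $J_0$. Its sides are at least $m-m/4-m/16$, so it is large. Injectivity of $K$ on it forces $W=0$.

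Hence every marked position lies in a bad row or a bad column. There are at most $m/8$ bad rows and columns in total, so Step 3 chooses at most $m/8$ positions. The returned window has sides at least $7m/8$. By maximality, it contains no marked position.

**No corruption survives.** Suppose that a corrupted position $(i,j)$ lies in the returned window, and put $z=y_{ij}-t_{ij}\ne0$. Let $i'$ be any surviving row, and let $j'$ be any good column of $I\times J$. The position $(i',j)$ is unmarked and $y_{i'j'}=t_{i'j'}$, so (17) gives

$$0=\Delta_{ij'}(i',j)=\langle t_{i'j'},z\rangle.$$

These tubes $t_{i'j'}$ fill a large window of $\mathcal T$, so by (11) they span the range of $D$. Hence $z$ is orthogonal to that range, and in particular to $t_{ij}$. But then

$$\Delta_{ij}(i,j)=\|t_{ij}+z\|^2-\|t_{ij}\|^2=\|z\|^2\ne0.$$

So $(i,j)$ is marked, a contradiction.

**Recovery.** The returned window is undamaged and large, so Algorithm 1 recovers $D$ from it. Condition (10) implies $n\ge8sR$. Lemma 4 then recovers all slices of the full tensor, as in the proof of Theorem 4.

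One run thus returns $\mathcal T$ with probability at least $0.98$. Perform $O(\log(2/\delta))$ independent runs, abandoning any run in which a step is undefined. By Hoeffding's inequality, a majority of the runs return $\mathcal T$ with probability at least $1-\delta$. Algorithm 1 applied to the majority output returns $D$. ∎
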